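\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rt}{\mathcal{R}_T}
\newcommand{\ts}{\theta^\star}
\newcommand{\qn}[1]{\lVert #1\rVert_q}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TV}{\mathrm{TV}}

\title{Short Proofs for Stochastic Linear Bandits with Parameter Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with parameter noise, a fresh i.i.d.\ reward vector is drawn in every round. Ezer, Peled-Cohen and Mansour showed that on the $\ell_p$ unit ball, with $p\in(1,2]$ and dual exponent $q$, the minimax regret is $\widetilde\Theta(\sqrt{dT\sigma_q^2})$, and that an explore-exploit algorithm attains it. We give a short, self-contained proof. The learner explores until the $\ell_q$ norm of its running \emph{sum} of observations exceeds a fixed threshold. The norm of the mean reward vector then cancels from the cost of both exploration and exploitation, so it never has to be estimated. We also give short proofs of their bounds for unknown covariance and for finite action sets. The three upper bounds together use three elementary lemmas.
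\end{abstract}

\section{Introduction}

Linear bandits model repeated decisions, such as which advertisement to display, when the options are described by feature vectors. At time $t$ the learner picks $a_t\in\A\subseteq\R^d$ and sees only the reward of that action. In the \emph{parameter noise} model \citep[Chapter 29]{LS}, this reward is $a_t^\top\theta_t$, where the vectors $\theta_t$ are i.i.d.\ with mean $\ts$ and covariance $\Sigma$.

\citet{EPM} determined how the regret in this model depends on $\Sigma$. For $\ell_p$ unit balls with $p\in(1,2]$, they proved that the minimax rate is $\sigma_q\sqrt{dT}$, where $\sigma_q$ is the dual norm of the vector of coordinate standard deviations. Their algorithm, VALEE, explores the standard basis and then commits to one action. The analysis shows that a doubling scheme finds $\qn{\ts}$ up to a constant factor. It then bounds the $\ell_p$ distance between the chosen and optimal actions, and converts this distance into regret.

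Neither the norm estimate nor the distance bound is needed. To see why, let $S_n\approx n\ts$ be the sum of the observations from $n$ passes over the basis, and stop once $\qn{S_n}>B$. A pass costs at most $2d\qn{\ts}$ and increases $\qn{S_n}$ by about $\qn{\ts}$, so exploration costs about $dB$. Since $\qn{\cdot}^2$ is smooth, the greedy action has a gap of at most
\[
\frac{q\,\qn{S_n-n\ts}^2}{n\,\qn{S_n}}\ \lesssim\ \frac{q\sigma_q^2}{B}.
\]
Balancing $dB$ against $Tq\sigma_q^2/B$ gives the rate. The rigorous proof is this calculation, with a median added to obtain high probability.

\subsection*{Our Contributions}

Our main result is a simpler proof of the minimax theorem for $\ell_p$ balls. We also treat the other two upper bounds of \citet{EPM}, as listed in Table~\ref{tab:results}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For finite action sets, we play actions in pairs and reduce the analysis to one linear recursion. This removes the variance estimation stage, the weighted regression and the rounding of the design that appear in their algorithm VASE.
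\item For $\ell_p$ balls, we prove the upper bound by the threshold argument above. For known covariance we prove it for VALEE itself as well. For unknown covariance, a preliminary sample of fixed size replaces their sequential variance estimator.
\item We derive the matching lower bound for $p\le2$ from one total variation estimate.
\end{enumerate}
The rates are those of \citet{EPM}. For finite sets and for unknown covariance, we attain them with simplified algorithms. We do not revisit their separate lower bounds for $p>2$.

\begin{table}[t]
\centering\small
\caption{The results proved here, and their counterparts in \citet{EPM}.}
\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lllcc}
\toprule
Action set & Covariance & Regret & Theorem here & Theorem there\\
\midrule
$K$ actions & Unknown & $\tO\big(d\log\frac K\delta+\smax\sqrt{dT\log\frac K\delta}\big)$ & \ref{thm:finite} & 3.1\\
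$\ell_p$ ball, $p\le2$ & Known & $\tO(d+\sigma_q\sqrt{dTq})$ & \ref{thm:known} & 3.7\\
$\ell_p$ ball, $p\le2$ & Unknown & $\tO(d^{\frac23+\frac2{3q}}(Tq)^{\frac13}+\sigma_q\sqrt{dTq})$ & \ref{thm:unknown} & 3.9\\
$\ell_p$ ball, $p\le2$ & Known & $\widetilde\Omega(\sigma_q\sqrt{dT})$ & \ref{thm:lower} & 4.1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Previous Work}

\textbf{Parameter noise.} The only earlier proofs of these results that we know of are in \citet{EPM}. From that paper we keep exploration along the basis, the coordinatewise median of means, and the estimation of a variance from differences of rewards.

\medskip\noindent\textbf{Curved action sets.} \citet{RT} used the fact that on a curved set, the gap of the greedy action is quadratic in the estimation error. \citet{ZHC} obtained the optimal additive noise rate on ellipsoids by estimating the norm of $\ts$, exploring, and then committing. \citet{AJP} view the gap as a Bregman divergence of the support function and control it by smoothness. Our Lemma~\ref{lem:gap} applies this idea to the classical smoothness of $\qn{\cdot}^2$ \citep[see, e.g.,][]{BCL}. Stopping when a running sum crosses a fixed level goes back to \citet{Wald}, and \citet{GKL} used it for two-armed explore-then-commit.

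\medskip\noindent\textbf{Elimination and optimal design.} Our finite-set algorithm is a form of phased elimination \citep[Chapter 22]{LS}. Designs aimed at differences of actions appear in \citet{SLM}. \citet{CKJ} avoid rounding by sampling from the design and using inverse propensity estimates, as we do. Among recent analyses, \citet{Wang} assumes a known sub-Gaussian scale, and \citet{Zhao} study simple regret with observed variances. Neither setting covers ours.

\medskip\noindent\textbf{Lower bounds.} Like \citet{EPM}, we start from the random sign construction with Gaussian noise of \citet{Shamir}. For large $q$ we hide a single good coordinate instead, as in \citet{ACFS}.

\section{Preliminaries}

\textbf{Learning model.} The vectors $\theta_1,\theta_2,\dots$ are drawn independently from a distribution $\nu$ with mean $\ts$ and covariance $\Sigma$. The learner selects $a_t\in\A$ from its past observations and receives $X_t=a_t^\top\theta_t$. All rewards are bounded: $|a^\top\theta_t|\le1$ for every $a\in\A$. For an optimal action $a^\star$, the gap of $a$ is $\Delta_a=(a^\star-a)^\top\ts\in[0,2]$, and the regret is $\rt=\sum_{t\le T}\Delta_{a_t}$. Every algorithm is cut off after $T$ steps. In the upper bounds, $T\ge2$ and $\delta\in(0,1)$.

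\medskip\noindent\textbf{Notations.} Let $\smax^2=\max_{a\in\A}a^\top\Sigma a$ and $\sigma_q=(\sum_i\Sigma_{ii}^{q/2})^{1/q}$, where $p\in(1,2]$ and $1/p+1/q=1$. For $x\ne0$, define
\[
a(x)_i=\operatorname{sign}(x_i)\,|x_i|^{q-1}/\qn{x}^{q-1},
\]
so that $\|a(x)\|_p=1$ and $a(x)^\top x=\qn{x}$. On the $\ell_p$ unit ball, H\"older's inequality shows that the optimal mean reward is $r:=\qn{\ts}\le1$ and that every gap is at most $2r$. The symbols $\tO$ and $\widetilde\Omega$ hide logarithmic factors in $d$, $T$ and $1/\delta$.

\medskip\noindent\textbf{G-optimal design.} We use the theorem of \citet{KW} in the following form. Every finite nonempty $U\subset\R^d$ carries a distribution $\pi$ such that $V=\E_{u\sim\pi}[uu^\top]$ has range $\operatorname{span}(U)$ and $z^\top V^\dagger z\le d$ for all $z\in U$. Here $V^\dagger$ is the pseudoinverse.

\medskip\noindent\textbf{Concentration.} We need two standard facts, both proved in Appendix~\ref{app:conc}. The first is an uncentered form of the empirical Bernstein inequality \citep{AMS,MP}. The second is the median of means bound.

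\begin{lemma}\label{lem:bern}
Let $Z_1,\dots,Z_n\in[-c,c]$ be i.i.d.\ with average $\bar Z$. Put $s^2=\E Z_1^2$ and $\hat s^2=\frac1n\sum_jZ_j^2$. For any $L>0$, with probability at least $1-4e^{-L}$, we have $|\hat s-s|\le2c\sqrt{L/n}$ and
\[
|\bar Z-\E Z_1|\ \le\ \hat s\sqrt{2L/n}+5cL/n\ \le\ s\sqrt{2L/n}+8cL/n .
\]
\end{lemma}

\begin{lemma}\label{lem:mom}
Play each $e_i$ in $\kappa$ batches of $n$ steps, and let $\hat\theta_i$ be a median of its $\kappa$ batch averages. With probability at least $1-de^{-\kappa/8}$, we have $\qn{\hat\theta-\ts}\le2\sigma_q/\sqrt n$.
\end{lemma}

\section{Algorithms and Proof Sketches}

We first treat finite action sets and then $\ell_p$ balls. The two parts can be read independently. Full proofs are in Appendices~\ref{app:finite} and~\ref{app:ball}.

\subsection{PASE}

PASE (Algorithm~\ref{alg:pase}) runs in phases of fixed, doubling lengths and has no information about $\Sigma$. Its active set is never empty: $\bar Z$ is a linear function and $w>0$, so a maximizer of $\bar Z$ over $\A_\ell$ survives.

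\begin{algorithm}[ht]
\caption{PASE -- \textbf{P}aired \textbf{A}ction \textbf{S}uccessive \textbf{E}limination}
\label{alg:pase}
\begin{algorithmic}[1]
\STATE $\A_1\gets\A$ and $L\gets\lceil\log(4K^2\log_2(T)/\delta)\rceil$.
\FOR{$\ell=1,2,\dots$}
\STATE Set $n_\ell\gets2^{\ell+6}dL$. Find a G-optimal design $\pi$ on $U_\ell=\A_\ell-\A_\ell$, with matrix $V$.
\STATE For $j=1,\dots,n_\ell$, draw $u_j\sim\pi$ and take a fixed representation $u_j=b-b'$ with $b,b'\in\A_\ell$. Play $b$ and then $b'$, and let $Y_j$ be the first reward minus the second.
\STATE Let $\bar Z(z)$ and $\hat s(z)^2$ be the averages over $j$ of $Z_j(z)=z^\top V^\dagger u_jY_j$ and of $Z_j(z)^2$.
\STATE Set $w(z)\gets\hat s(z)\sqrt{2L/n_\ell}+10dL/n_\ell$.
\STATE $\A_{\ell+1}\gets\{a\in\A_\ell:\ \bar Z(b-a)\le w(b-a)\text{ for all }b\in\A_\ell\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
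On any set of $K$ actions, with probability at least $1-\delta$, PASE has regret
\[
\rt\le256\,dL\,(4+\log_2T)+78\,\smax\sqrt{dTL}.
\]
\end{theorem}

\begin{remark}
This implies the bound $\tO(d^2+\sqrt{dT\log(K/\delta)M_\sigma})$ of \citet{EPM}. Their quantity $M_\sigma=\min\{\smax^2,\max_a\|a\|_2^2\operatorname{tr}\Sigma\}$ equals $\smax^2$, because $a^\top\Sigma a\le\|a\|_2^2\operatorname{tr}\Sigma$. Our additive term, of order $d\log(K/\delta)$, also appears in their proof. To make it $\tO(d^2)$ for every $K$, run PASE on a maximal $(1/T)$-separated subset of $\A$, in the norm on $\operatorname{span}(\A)$ whose unit ball is $\operatorname{conv}(\pm\A)$. By comparing volumes, this subset has at most $(2T+1)^d$ elements, and restricting to it adds at most $1$ to the regret.
\end{remark}

\subsubsection{Analysis and proof sketch}

Let $D_\ell$ be the largest gap in $\A_\ell$. The difference of two active rewards has second moment at most $D_\ell^2+2\smax^2$, and the widths $w$ adapt to this moment automatically. Hence $D_{\ell+1}$ is at most $D_\ell/4$ plus a noise term. Phase lengths only double, so the regret bound for a phase is half that of the previous one plus noise. Summing gives the theorem.

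\subsection{TREE}

Now let $\A$ be the $\ell_p$ unit ball with $p\in(1,2]$. TREE (Algorithm~\ref{alg:tree}) implements the threshold rule from the introduction. Its input $\hat\sigma$ is set to $\sigma_q$ when $\Sigma$ is known.

\begin{algorithm}[ht]
\caption{TREE -- \textbf{T}h\textbf{r}eshold \textbf{E}xplore \textbf{E}xploit}
\label{alg:tree}
\begin{algorithmic}[1]
\REQUIRE Noise level $\hat\sigma$ and confidence $\delta$.
\STATE $\kappa\gets\lceil8\log(dT/\delta)\rceil$, \ $B\gets\hat\sigma\sqrt{qT/(d\kappa)}$, \ $W^1,\dots,W^\kappa\gets0\in\R^d$.
\FOR{passes $n=1,2,\dots$}
\STATE For each $k\le\kappa$ and $i\le d$, play $e_i$ and add the reward to $W^k_i$.
\STATE Let $S_n$ be a coordinatewise median of $W^1,\dots,W^\kappa$.
\STATE If $\qn{S_n}>B$, commit to $a(S_n)$ until time $T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
If $\hat\sigma\ge\sigma_q$, then with probability at least $1-\delta$, TREE has regret
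\[
\rt\le2d\kappa+7\hat\sigma\sqrt{dTq\kappa}.
\]
VALEE, run with any positive $\hat\sigma\ge\sigma_q/2$, satisfies the same bound with constants $16$ and $129$.
\end{theorem}

When $\Sigma$ is unknown, we compute $\hat\sigma$ from a preliminary sample of fixed size.

\begin{theorem}\label{thm:unknown}
Without knowledge of $\Sigma$, with probability at least $1-2\delta$, TREE preceded by the sampling step of Appendix~\ref{app:unknown} has regret
\[
\rt\le52\,d^{\frac23+\frac2{3q}}\kappa^{2/3}(Tq)^{1/3}+7\sigma_q\sqrt{dTq\kappa}.
\]
\end{theorem}

\subsubsection{Analysis and proof sketch}

The curvature of the ball enters through one inequality.

\begin{lemma}\label{lem:gap}
For $q\ge2$ and $x,y\in\R^d$ with $x\ne0$,
\[
\qn y-a(x)^\top y\le\frac{(q-1)\qn{x-y}^2}{2\qn x}.
\]
\end{lemma}

The denominator is the norm of the estimate, which the learner observes. We take $x=S_n$ and $y=n\ts$. The test that triggers the commitment bounds this denominator from below, which controls exploitation. The test just before it bounds $(n-1)r$ from above, which controls exploration.

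\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $p\in(1,2]$, $T\ge d$ and $\sigma\in(0,1)$. For every algorithm on the $\ell_p$ unit ball, there is a distribution on the $\ell_q$ unit ball with $\Sigma=\sigma^2d^{-2/q}I$, and hence $\sigma_q=\sigma$, under which
\[
\E\rt\ge\frac{\sigma(1-\sigma)\sqrt{dT}}{48\min\{q,\log(ed)\}\sqrt{2\log(16dT)}}.
\]
\end{theorem}

\begin{remark}
The covariance is fixed in advance, so the bound applies to learners who know it. \citet{EPM} state their bound for all $\sigma>0$, but bounded rewards force a restriction. Indeed,
\[
r^q+\sigma_q^q\le\sum_i\big((\ts_i)^2+\Sigma_{ii}\big)^{q/2}\le\E\qn{\theta_1}^q\le1 .
\]
Thus no instance has $\sigma_q>1$, and the regret of every algorithm tends to zero as $\sigma_q\to1$.
\end{remark}

The proof is in Appendix~\ref{app:lower}. With isotropic noise, an action $a$ gives information about coordinate $i$ in proportion to $a_i^2/\|a\|_2^2$. These proportions sum to one, so a typical coordinate receives the equivalent of only $T/d$ observations. We choose the means too small to be detected from that many.

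\section{Discussion}

For fixed $p$, Theorems~\ref{thm:known} and~\ref{thm:lower} give the minimax rate $\widetilde\Theta(\sigma_q\sqrt{dT})$, up to the same additive $\tO(d)$ term as in \citet{EPM}. The upper bounds became simpler because the algorithms test observable quantities that already control the regret: the norm of a running sum in TREE, and an empirical second moment in PASE. We do not settle the question of \citet{EPM} of whether the $T^{1/3}$ term can be removed when $\Sigma$ is unknown.

\appendix

\section{Regret Bound Proof for PASE}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $M\le\log_2T$ be the number of completed phases, which is deterministic, and let $D_\ell=\max_{a\in\A_\ell}\Delta_a$.

Condition on the history before a phase $\ell\le M$. Given $u_j$, the variable $Y_j\in[-2,2]$ has mean $u_j^\top\ts\in[-D_\ell,D_\ell]$ and variance at most $2\smax^2$. For $z\in U_\ell$, the design gives $\E(z^\top V^\dagger u_j)^2=z^\top V^\dagger z\le d$, and Cauchy--Schwarz gives $|z^\top V^\dagger u_j|\le d$. The i.i.d.\ variables $Z_j(z)$ therefore satisfy
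\[
\E Z_j(z)=z^\top V^\dagger V\ts=z^\top\ts,\qquad |Z_j(z)|\le2d,\qquad \E Z_j(z)^2\le d\,(D_\ell^2+2\smax^2).
\]
Apply Lemma~\ref{lem:bern} with $c=2d$, and use $n_\ell\ge128dL$. With probability at least $1-4K^2Me^{-L}\ge1-\delta$, for all $\ell\le M$ and $z\in U_\ell$,
\begin{equation}\label{eq:width}
|\bar Z(z)-z^\top\ts|\le w(z)\le\frac{D_\ell}8+2\smax\sqrt{\frac{dL}{n_\ell}}+\frac{16dL}{n_\ell}.
\end{equation}
On this event $a^\star$ is never eliminated, since $(b-a^\star)^\top\ts\le0$ for all $b$. Hence every $a\in\A_{\ell+1}$ has
\[
\Delta_a\le\bar Z(a^\star-a)+w(a^\star-a)\le2w(a^\star-a).
\]
The regret of phase $\ell$ is at most $x_\ell:=2n_\ell D_\ell$. By \eqref{eq:width} and $n_{\ell+1}=2n_\ell$,
\[
x_1\le512\,dL,\qquad x_{\ell+1}\le\tfrac12x_\ell+16\smax\sqrt{dLn_\ell}+128\,dL .
\]
Summing over $\ell\le M$ and moving $\frac12\sum_\ell x_\ell$ to the left gives
\[
\rt\le\sum_{\ell\le M+1}x_\ell\le256\,dL\,(4+M)+32\smax\sqrt{dL}\sum_{\ell\le M}\sqrt{n_\ell}.
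\]
The last sum is geometric, and each of its terms has $n_\ell\le T/2$. It is therefore at most $(1+\sqrt2)\sqrt T$.
\end{proof}

\section{Regret Bound Proof for TREE}\label{app:ball}

\subsection{Known covariance}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The function $f=\frac12\qn{\cdot}^2$ is continuously differentiable. At $v\ne0$ we have $\nabla f(v)=\qn v\,a(v)$ and, by H\"older's inequality,
\[
h^\top\nabla^2f(v)h=(q-1)\qn v^{2-q}\sum_i|v_i|^{q-2}h_i^2-(q-2)\big(a(v)^\top h\big)^2\le(q-1)\qn h^2 .
\]
Integrating along the segment from $x$ to $y$, which meets the origin at most once, gives
\[
\qn y^2\le\qn x^2+2\qn x\,a(x)^\top(y-x)+(q-1)\qn{y-x}^2 .
\]
Since $a(x)^\top x=\qn x$, it follows that
\[
2\qn x\qn y\le\qn x^2+\qn y^2\le2\qn x\,a(x)^\top y+(q-1)\qn{y-x}^2 .
\]
Divide by $2\qn x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known} for TREE]
The exploration schedule is fixed, so we may define $S_n$ for all $n$ as if the algorithm never committed. Put $S_0=0$. By Lemma~\ref{lem:mom} and a union bound, with probability at least $1-\delta$,
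\[
\qn{S_n-n\ts}\le2\sigma_q\sqrt n\qquad\text{for all }n\le T.
\]
Assume this holds. The choice of $B$ gives $q\sigma_q^2T\le d\kappa B^2$.

\emph{Exploration.} Let $m\le T/(d\kappa)$ be the number of passes completed without committing. Then $\qn{S_m}\le B$, so
\[
mr\le B+2\sigma_q\sqrt m\le(1+\sqrt2)B,
\]
where we used $q\ge2$. Exploration lasts at most $(m+1)d\kappa$ steps, each with gap at most $2r$. Since $r\le1$, its regret is at most $2d\kappa+5d\kappa B$.

\emph{Exploitation.} If the algorithm commits after pass $n$, then $\qn{S_n}>B$. Lemma~\ref{lem:gap} with $x=S_n$ and $y=n\ts$ gives
\[
T\Delta_{a(S_n)}\le\frac Tn\cdot\frac{q\cdot4\sigma_q^2n}{2\qn{S_n}}\le\frac{2d\kappa B^2}{\qn{S_n}}\le2d\kappa B .
\]
Add the two bounds and use $d\kappa B=\hat\sigma\sqrt{dTq\kappa}$.
\end{proof}

\subsection{Unknown covariance}\label{app:unknown}

Let $\mu=(d^{2/q-1}qT\kappa^2)^{1/3}$ and $m=\lceil\mu\rceil$. Play each $e_i$ for $2m$ steps, and split its rewards into $m$ pairs $(X,X')$. Let $\hat s_i^2$ be the average of $(X-X')^2/2$ over these pairs. Then run TREE with
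\[
\hat\sigma=\qn{(\hat s_1,\dots,\hat s_d)}+3d^{1/q}\sqrt{\kappa/m}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The first term of the claimed bound is $52d\mu$. If $T\le d\kappa$, then $\rt\le2T\le2d\mu$. Otherwise $\kappa\le\mu$ and $m\le2\mu$.

The variable $(X-X')/\sqrt2$ is bounded by $\sqrt2$ and has second moment $\Sigma_{ii}$. By Lemma~\ref{lem:bern} with $L=\kappa$, we have $|\hat s_i-\sqrt{\Sigma_{ii}}|\le3\sqrt{\kappa/m}$ for all $i$, except with probability $4de^{-\kappa}\le\delta$. The triangle inequality then gives $\sigma_q\le\hat\sigma\le\sigma_q+6d^{1/q}\sqrt{\kappa/m}$. The preliminary sample costs at most $4dm$. Applying Theorem~\ref{thm:known} conditionally on that sample, we get
\[
\rt\le4dm+2d\kappa+42\,d\mu^{3/2}/\sqrt m+7\sigma_q\sqrt{dTq\kappa}\le52\,d\mu+7\sigma_q\sqrt{dTq\kappa}.\qedhere
\]
\end{proof}

\subsection{The same argument for VALEE}

This subsection is needed only to obtain the bound for the original algorithm. In our notation, VALEE \citep[Algorithm 3]{EPM} uses
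\[
\kappa=\lceil8\log(d\log_2(T)/\delta)\rceil,\qquad B=8\hat\sigma\sqrt{qT/(d\kappa)},\qquad N_j=2^{1-j},\qquad n_j=\lceil B/N_j\rceil .
\]
Here $B$ is their $8/\alpha^2$, and this $\kappa$ is no larger than that of TREE. Iteration $j=1,2,\dots$ computes the estimate $\hat\theta^{(j)}$ of Lemma~\ref{lem:mom} from fresh batches of size $n_j$. It commits to $a(\hat\theta^{(j)})$ if $\qn{\hat\theta^{(j)}}>N_j$. Up to rounding, this is the threshold test at dyadic sample sizes.

\begin{proof}[Proof of Theorem~\ref{thm:known} for VALEE]
Now $16q\sigma_q^2T\le d\kappa B^2$, and a completed iteration has $n_j\le T/(d\kappa)$. By Lemma~\ref{lem:mom}, with probability at least $1-\delta$, every completed iteration $j\le\log_2T$ satisfies
\[
\qn{\hat\theta^{(j)}-\ts}\le2\sigma_q/\sqrt{n_j}\le B/n_j\le N_j .
\]
If such an iteration does not commit, then $r\le2N_j$. If this happens for $j=\lfloor\log_2T\rfloor$, then $\rt\le2rT\le16$ and we are done.

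Otherwise, the last iteration begun has index $J\le\log_2T$, and $r\le4N_J$ (for $J=1$, because $r\le1$). Exploration then costs at most
\[
2rd\kappa\sum_{j\le J}n_j\le8d\kappa N_J\,(2B/N_J+J)\le16d\kappa B+8d\kappa .
\]
By Lemma~\ref{lem:gap} with $x=\hat\theta^{(J)}$ and $y=\ts$, exploitation costs at most $2q\sigma_q^2T/(n_JN_J)\le d\kappa B/8$. The total is at most $8d\kappa+129\hat\sigma\sqrt{dTq\kappa}$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Put
\[
\Lambda=\sqrt{2\log(16dT)},\qquad s=\frac{\sigma(1-\sigma)}{2\Lambda},\qquad\varepsilon=\frac s4\sqrt{\frac dT}.
\]
Let $G$ be a standard Gaussian vector, let $\tilde G_i=G_i\mathbf 1\{|G_i|\le\Lambda\}$, and let $\zeta$ be an independent uniform sign vector. Choose $\rho\in[0,\sigma]$ so that $s\tilde G_i+\rho\zeta_i$ has variance $\sigma^2$. For $\xi\in\{-1,0,1\}^d$, let $\nu_\xi$ be the law of
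\[
\theta=d^{-1/q}\,(\varepsilon\xi+s\tilde G+\rho\zeta).
\]
Its covariance is as required. Each coordinate of the vector in parentheses has absolute value at most $2s\Lambda+\sigma\le1$, so $\qn\theta\le1$. Let $P_\xi$ be the law of the history under $\nu_\xi$, and let $\bar a=\frac1T\sum_ta_t$, which lies in the $\ell_p$ ball. Then
\begin{equation}\label{eq:reg}
\E_\xi\rt=T\varepsilon d^{-1/q}\big(\qn\xi-\E_\xi[\bar a^\top\xi]\big).
\end{equation}

\emph{Neighboring instances are close.} Fix $\xi$, and for each $i$ an instance $\xi^i\in\{\xi+e_i,\xi-e_i\}$. We claim that
\begin{equation}\label{eq:tv}
\frac1d\sum_i\TV(P_\xi,P_{\xi^i})\le\frac14 .
\end{equation}
Let $Q_\xi$ be the law of the history when $G$ replaces $\tilde G$, with the algorithm extended arbitrarily to unbounded rewards. The two processes agree unless some Gaussian coordinate exceeds $\Lambda$ in absolute value. Thus $\TV(P_\xi,Q_\xi)\le dTe^{-\Lambda^2/2}=1/16$ for every instance.

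Under $Q_\xi$, the reward of $a$ multiplied by $d^{1/q}$ is $\mathcal N(\varepsilon a^\top\xi,s^2\|a\|_2^2)$ plus independent noise whose law does not depend on $\xi$. The chain rule and data processing give, with $0/0=0$,
\[
\frac1d\sum_i\mathrm{KL}(Q_\xi\,\|\,Q_{\xi^i})\le\frac{\varepsilon^2}{2s^2d}\,\E_{Q_\xi}\sum_{t}\sum_i\frac{a_{t,i}^2}{\|a_t\|_2^2}\le\frac{\varepsilon^2T}{2s^2d}=\frac1{32}.
\]
By the inequalities of Pinsker and Jensen, the average of $\TV(Q_\xi,Q_{\xi^i})$ is at most $1/8$. The triangle inequality now gives \eqref{eq:tv}.

\emph{The case $q\le\log(ed)$.} Draw $\xi$ uniformly from $\{-1,1\}^d$, and let $\xi^i$ be $\xi$ with coordinate $i$ set to zero. Let $N$ count the coordinates with $\bar a_i\xi_i>0$. H\"older's inequality gives $\bar a^\top\xi\le N^{1/q}$. A history drawn from $P_{\xi^i}$ is independent of $\xi_i$, so it has $\bar a_i\xi_i>0$ with probability at most $1/2$. By \eqref{eq:tv}, a history drawn from $P_\xi$ has $\E N\le3d/4$. By Jensen's inequality, the average of \eqref{eq:reg} over $\xi$ is at least
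\[
T\varepsilon\big(1-(3/4)^{1/q}\big)\ge T\varepsilon/(4q).
\]

\emph{The case $q>\log(ed)$.} Draw $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_d\}$. The variable $\bar a^\top\xi\in[-1,1]$ has mean zero when the history is drawn from $P_0$. By \eqref{eq:tv}, applied at the zero vector once for each sign, its mean is at most $1/2$ when the history is drawn from $P_\xi$. The average of \eqref{eq:reg} is therefore at least $T\varepsilon d^{-1/q}/2\ge T\varepsilon/6$.

In both cases some $\xi$ has $\E_\xi\rt\ge T\varepsilon/(6\min\{q,\log(ed)\})$. Substituting $T\varepsilon=\sigma(1-\sigma)\sqrt{dT}/(8\Lambda)$ gives the theorem.
\end{proof}

\section{Concentration Bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Consider $n$ i.i.d.\ variables with variance at most $v$ that lie within $R$ of their mean. Bernstein's inequality says that their average is within $\sqrt{2vL/n}+RL/n$ of the mean, except with probability $2e^{-L}$. Apply it to $Z_j$ with $(v,R)=(s^2,2c)$, and to $Z_j^2$ with $(v,R)=(c^2s^2,c^2)$. Writing $\eta=c\sqrt{L/n}$, we get
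\[
|\bar Z-\E Z_1|\le s\sqrt{2L/n}+2cL/n,\qquad|\hat s^2-s^2|\le\sqrt2\,s\eta+\eta^2 .
\]
Suppose that $|\hat s-s|>2\eta$. Dividing the second bound by $\hat s+s\ge\max\{s,2\eta\}$ gives $|\hat s-s|\le(\sqrt2+\frac12)\eta$, a contradiction. So $|\hat s-s|\le2\eta$, and $s\sqrt{2L/n}$ and $\hat s\sqrt{2L/n}$ differ by at most $3cL/n$. Both remaining inequalities follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By Chebyshev's inequality, a batch average for $e_i$ is farther than $2\sqrt{\Sigma_{ii}/n}$ from $\ts_i$ with probability at most $1/4$. A median can be that far only if at least half of the $\kappa$ independent batch averages are. By Hoeffding's inequality, this has probability at most $e^{-\kappa/8}$. Take a union bound over $i$, and then the $\ell_q$ norm of the coordinate bounds.
\end{proof}

\end{document}
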